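# The Information in Fixed-Effect-Free Moments for Sparse Logit Networks with Nontransferable Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information exact differencing can extract from a sparse logit network formed by mutual consent. We maximize Godambe information over all fixed-effect-free moment functions, of any size, and compute the limit of the maximum. The calculation assumes finitely many node types, a rank condition, and a diverging expected number of links. It is made at true fixed effects that are constant within types, while the moments must be valid for all fixed effects. The limit has three plateaus, separated by transitions at link densities $N^{-3/2}$ and $N^{-1}$, and we derive both transition curves. Unless an explicit orthogonality condition holds, exact moments recover the Fisher information if and only if the average degree diverges. We also construct exact moments whose leading terms are matchings. Under a further rank condition, they give a locally defined, asymptotically normal estimator for densities $N^{-2}\ll\rho_N\ll1$. The pentad estimator of Chen and Wu (2026) requires $\rho_N\gg N^{-5/4}$.

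## 1 Introduction

Many relationships exist only when both parties agree to them. Models with nontransferable utility (NTU) describe such links as the product of two unobserved decisions, each with its own individual fixed effect. In a sparse network these effects are poorly estimated, which makes it attractive to remove them exactly.

Chen and Wu (2026) show that exact removal is possible when the shocks are logistic. Their moment function uses five nodes and seven dyads, and they prove that it is the smallest one for a broad class of covariates. With $N$ nodes and link density $\rho_N$, their estimator converges at rate $(N^2\rho_N)^{1/2}$ when $N\rho_N$ is bounded away from zero. In sparser networks the rate falls to $(N^5\rho_N^4)^{1/2}$, so the method stops at density $N^{-5/4}$. Larger configurations carry further moments, and it is natural to ask how much they add.

We answer this question by optimizing over all exact moments at once. The answer is for finitely many node types satisfying a rank condition, at true fixed effects that depend only on type. There are three plateaus.

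- For $N^{-2}\ll\rho_N\ll N^{-3/2}$, exact moments behave as if there were one extra nuisance parameter for each type.
- For $N^{-3/2}\ll\rho_N\ll N^{-1}$, they behave as if there were a single extra nuisance parameter.
- For $N^{-1}\ll\rho_N\ll1$, they recover the full Fisher information.

The first transition is governed by the Poisson number of two-stars in the network. In the second, the loss is multiplied by $\sigma^2/(e^{\sigma^2}-1)$, where $\sigma$ is proportional to the average degree.

The loss has an algebraic source. Link probabilities are rational functions of the agents' propensities to consent. Reversing the sign of every propensity has no economic meaning, but in a sparse network it gives valid link probabilities close to the true ones. Every exact moment has mean zero under this second distribution too.

To attain the bound, we show that an approximate moment whose first two Taylor terms vanish can be corrected to an exact one. This produces exact moments that draw their information from isolated links. With finitely supported covariates and a further rank condition, they give a local estimator with rate $(N^2\rho_N)^{1/2}$ throughout the sparse range. That result allows the fixed effects to vary within types.

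*Related Literature.* The closest paper is Chen and Wu (2026). We use two of its ideas: eliminating peripheral nodes and then taking the determinant of a singular system, and expanding moments in products of centered links. Functional differencing is due to Bonhomme (2012) and is applied to networks by Bonhomme and Dano (2024). Bonhomme, Jochmans, and Weidner (2026) study orthogonal moments in general likelihood models. Graham (2017) introduces the tetrad estimator for transferable utility, and Muris and Pakel (2025) find sparsity thresholds for a conditional logit estimator in triadic networks. For NTU models, Gao, Li, and Xu (2023) establish identification, and Li, Shi, and Zheng (2026) attain the Cramér–Rao bound in dense networks by bias correction.

Our criterion is that of Godambe (1960). The projection description of the best unbiased estimating function, and the possibility that it is inefficient, are classical (Amari and Kumon, 1988; Amari and Kawanabe, 1997). Our finite-sample bound adapts the argument of Hammersley (1950) and Chapman and Robbins (1951). In dynamic logit panels, moment equalities are known to have false solutions and to omit information contained in inequalities (Honoré and Weidner, 2025; Dobronyi, Gu, Kim, and Russell, 2026). To our knowledge, the sign-reversal obstruction, the matching construction, and the limits below are new.

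Section 2 sets up the model. Section 3 gives the obstruction and the construction, and Section 4 states the asymptotic results. Section 5 contains examples and Section 6 concludes. Proofs are in the appendices.

## 2 Network Formation Model

We condition on covariates and fixed effects throughout. The undirected links $L_{uv}$ are independent, with probabilities
$$P_{uv}=F(\Gamma_u+X_{uv}^\top\beta)\,F(\Gamma_v+X_{vu}^\top\beta),$$
where $F$ is the logistic distribution function and $\beta\in\mathbb R^d$. Unless stated otherwise, $\beta$ equals its true value $\beta_0$.

Put $t_{uv}=\exp(X_{uv}^\top\beta)$ and $\tau_{uv}=t_{uv}-1$. We write $\theta_u=F(\Gamma_u)$ for the true propensity of node $u$, and $\vartheta_u$ for a generic value. Then
$$P_{uv}(\vartheta)=t_{uv}t_{vu}\,g_{uv}g_{vu},\qquad g_{uv}=\frac{\vartheta_u}{1+\tau_{uv}\vartheta_u}.\tag{2.1}$$

A function $\Psi$ of the whole network is an *exact moment* if $\mathbb E_\vartheta\Psi=0$ for every $\vartheta\in(0,1)^N$. Let $U$ be the score for $\beta$ at the truth, and let $\Pi$ be the $L^2$ projection onto the exact moments. Define
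$$J_N=\operatorname{Var}(\Pi U),\qquad\text{so that}\qquad \delta^\top J_N\delta=\sup_{\Psi\ne0\text{ exact}}\frac{(\mathbb E[\Psi\,\delta^\top U])^2}{\mathbb E\Psi^2}.$$

If a differentiable vector $\Psi(\beta)$ is exact at each $\beta$, then $\mathbb E[\partial\Psi/\partial\beta^\top]=-\mathbb E[\Psi U^\top]$. Hence $J_N$ bounds the inverse sandwich variance of every GMM procedure built on exact moments, whatever its configurations, instruments, and weights.

For comparison, let $U^*$ be the residual of $U$ after projection on the $N$ fixed-effect scores. The Fisher information for $\beta$ is $I_N=\operatorname{Var}(U^*)$.

**Assumption 2.1 (Sparse design with finitely many types).** Each node $u$ has a type $x_u$ in a fixed finite set. The share of type $x$ converges to $\pi_x>0$. Covariates are $X_{uv}=w(x_u,x_v)$, and $\theta_u=\epsilon\zeta_{x_u}$ for constants $\zeta_x>0$. The scale $\epsilon=\epsilon_N$ satisfies $\epsilon\to0$ and $H:=N\epsilon\to\infty$.

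The condition on $\theta$ specifies only where information is evaluated. Exactness is still required on all of $(0,1)^N$. Two types may share the same covariates, in which case $J_N$ is the information available with oracle instruments.

The link density is of order $\epsilon^2$, and the expected number of links is of order $H^2$. Set
$$\lambda_N=N\epsilon^2=H\epsilon,\qquad \kappa_N=N^3\epsilon^4=H^3\epsilon .$$
These are the orders of the average degree and of the expected number of two-stars.

Let $p_{xy}=\zeta_x\zeta_yt_{xy}t_{yx}$. On symmetric functions of two types, use the inner product
$$\langle f,f'\rangle=\frac12\sum_{x,y}\pi_x\pi_yp_{xy}f_{xy}f'_{xy}=:\sum_{x\le y}m_{xy}f_{xy}f'_{xy}.$$
Define
$$S_{xy}=w(x,y)+w(y,x),\qquad n^x_{yy'}=\zeta_x\big(1\{y=x\}\tau_{yy'}+1\{y'=x\}\tau_{y'y}\big),\qquad s=\sum_xn^x,$$
and the nested spaces
$$\mathcal A=\{f:f_{xy}=b_x+b_y\text{ for some }b\},\qquad \mathcal B=\mathcal A+\mathbb Rs,\qquad \mathcal C=\mathcal A+\operatorname{span}_x\{n^x\}.$$
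We write $f^\perp$ for the residual of $f$ from $\mathcal A$.

**Assumption 2.2 (Rank).** The functions $n^x$ are linearly independent modulo $\mathcal A$.

This holds under strict homophily or strict heterophily with at least three types. Indeed, a dependence gives $c_x(\tau_{xy}-\tau_{xx})+c_y(\tau_{yx}-\tau_{yy})=0$ for all $x\ne y$. If all these differences have the same strict sign, then $c=0$.

## 3 Moment Restrictions

The two results in this section hold for arbitrary covariates.

### 3.1 The Sign-Reversed Network

**Proposition 3.1.** Let $\vartheta\in\mathbb R^N$ be any vector for which (2.1) gives probabilities in $(0,1)$ that are not all equal to the true ones. Every exact moment has mean zero under these probabilities, and
$$\delta^\top J_N\delta\le\delta^\top I_N\delta-\frac{(\mathbb E_\vartheta[\delta^\top U^*])^2}{e^{\Delta}-1},\qquad \Delta=\sum_{u<v}\frac{(P_{uv}(\vartheta)-P_{uv})^2}{P_{uv}(1-P_{uv})}.$$

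The useful choices of $\vartheta$ lie near $-\theta$. Under Assumption 2.1,
$$P_{uv}(-\theta)/P_{uv}(\theta)=1+2\epsilon s_{x_ux_v}+O(\epsilon^2),$$
so sign reversal acts like a nuisance perturbation in direction $s$. In the transferable-utility logit model, the odds are proportional to a product of two individual factors, and sign reversal changes nothing.

### 3.2 Differencing via Matchings

Put $Y_{uv}=L_{uv}/(t_{uv}t_{vu})$, and $Y^A=\prod_{e\in A}Y_e$ for a set of dyads $A$. Let $V(A)$ be the set of nodes covered by $A$.

Call a node set $W$ *rigid* if $c=0$ is the only vector in $\mathbb R^W$ for which $f_{uv}=c_u\tau_{uv}+c_v\tau_{vu}$ satisfies
$$f_{uv}+f_{u'v'}=f_{uu'}+f_{vv'}\quad\text{for all distinct }u,u',v,v'\in W.\tag{3.1}$$
This is a full-rank condition on the covariates. Under Assumption 2.2, it holds whenever $W$ has at least three nodes of each type (Lemma A.3).

**Theorem 3.1 (Exact completion of approximate moments).** Let $W$ be rigid, with $|W|\ge6$ and $k=\lceil|W|/2\rceil$. Let $\phi$ be a linear combination of monomials $Y^A$ with $V(A)=W$ and $|A|=k$. The following are equivalent.

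(a) $\mathbb E_\vartheta\phi=O(|\vartheta|^{2k+2})$ as $\vartheta\to0$.

(b) There is a matching $R$ on finitely many new nodes such that, whatever their covariates, some exact moment has the form
$$\psi=Y^R\phi+\sum_Ba_BY^B,\qquad V(B)=W\cup V(R),\quad |B|>|R|+k .$$

When $|W|$ is even, $\phi=\sum_Mc_MY^M$ is a combination of perfect matchings. Writing $M(u)$ for the partner of $u$, condition (a) becomes
$$\sum_Mc_M=0,\qquad\sum_Mc_M\tau_{uM(u)}=0\quad(u\in W).$$
On six rigid nodes, these are seven equations in fifteen unknowns.

The resulting moments can be nonzero on a network of isolated links. By contrast, every monomial of the pentad needs five connected nodes (Chen and Wu, 2026, Lemma D.1).

## 4 Asymptotic Analysis

### 4.1 Regime-Specific Information Limits

Fix $\delta\in\mathbb R^d$ and set $f=\delta^\top S$. For a subspace $\mathcal V$, write $\mathcal I(\mathcal V)=\operatorname{dist}(f,\mathcal V)^2$. Thus $\mathcal I(\mathcal C)\le\mathcal I(\mathcal B)\le\mathcal I(\mathcal A)$.

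**Theorem 4.1 (Information in exact moments).** Under Assumptions 2.1 and 2.2, $H^{-2}\delta^\top I_N\delta\to\mathcal I(\mathcal A)$. The limit of $H^{-2}\delta^\top J_N\delta$ is as follows.

(i) If $\kappa_N\to0$, it is $\mathcal I(\mathcal C)$.

(ii) If $\kappa_N\to\kappa\in(0,\infty)$, it is
$$\inf_{\varphi\text{ bounded}}\ \mathbb E\Big\|\Big(f-\sum_x\varphi(\mathbf K+\mathbf e_x)\,n^x\Big)^{\!\perp}\Big\|^2.\tag{4.1}$$
Here $\varphi$ is real-valued, $\mathbf e_x$ is a coordinate vector, and $\mathbf K$ has independent Poisson coordinates with means $\nu_x=\frac\kappa2\pi_x(\sum_y\pi_yp_{xy})^2$.

(iii) If $\kappa_N\to\infty$ and $\lambda_N\to0$, it is $\mathcal I(\mathcal B)$.

(iv) If $\lambda_N\to\lambda\in(0,\infty)$, it is
$$\mathcal I(\mathcal A)-\frac{\sigma^2}{e^{\sigma^2}-1}\,\{\mathcal I(\mathcal A)-\mathcal I(\mathcal B)\},\qquad\sigma=2\lambda\|s^\perp\|.$$

(v) If $\lambda_N\to\infty$, it is $\mathcal I(\mathcal A)$.

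Every sequence satisfying Assumption 2.1 has a subsequence in one of these regimes. Taking $\varphi$ constant shows that (4.1) is at most $\mathcal I(\mathcal B)$. Consequently, when $\langle f,s^\perp\rangle\neq0$, the ratio $\delta^\top J_N\delta/\delta^\top I_N\delta$ tends to one if and only if the average degree diverges.

The theorem concerns the sandwich criterion. In regimes (ii) and (iv), moments that approach the bound need not be asymptotically normal. The bound also does not apply to moments that are only asymptotically unbiased. When $\lambda_N\to0$, equation (C.4) with $\ell=f^\perp$ exhibits such a moment that is equivalent to the efficient score.

### 4.2 Asymptotic Properties of the Matching Estimator

For estimation we drop the restriction that fixed effects depend only on type. Keep finitely many observed types with $X_{uv}=w(x_u,x_v)$, redefine $H=\sum_u\theta_u$, and suppose
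$$\max_u\theta_u\to0,\qquad H\to\infty,\qquad H^{-1}\sum_{u:x_u=x}\theta_u\to\pi_x>0.\tag{4.2}$$
Again $H^2\asymp N^2\rho_N$. Define the inner product with these $\pi_x$ and with $\zeta\equiv1$. Let $\Omega$ be the Gram matrix of the residuals of the coordinates of $S$ from $\mathcal C$.

**Theorem 4.2.** Suppose that (4.2) and Assumption 2.2 hold and that $\Omega$ is nonsingular. Choose any positive working shares $\tilde\pi$. There are a neighborhood of $\beta_0$ and $d$ moments on a fixed number of typed nodes, built from $\tilde\pi$ and exact at each $\beta$ in the neighborhood, with the following property.

With probability tending to one, their sum over all placements in the network has a unique root $\hat\beta$ in the neighborhood, and
$$H(\hat\beta-\beta_0)\xrightarrow{D}N(0,\mathbf V)$$
for a finite matrix $\mathbf V$. If $\tilde\pi=\pi$, then $\mathbf V=\Omega^{-1}$.

When $N\rho_N\to0$, this rate exceeds the pentad rate by the factor $(N\rho_N)^{-3/2}$, and it remains valid below density $N^{-5/4}$. No moment bound on relative degrees is needed. In two respects Chen and Wu's theorem is more general: it allows continuous covariates, and it treats a global minimizer under an identification assumption.

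## 5 Illustration

Each of the thresholds $N^{-2}$, $N^{-3/2}$, and $N^{-1}$ is decisive in some scalar specification. In the examples, Assumption 2.1 holds and $\beta_0\ne0$. Assumption 2.2 then follows from the criterion stated after it.

*Distance.* Let $w(x,y)=|x-y|$ on at least four distinct real points. If $S\in\mathcal C$, the diagonal forces the additive part to vanish. Then $c_x+c_y=2|x-y|/(e^{\beta_0|x-y|}-1)$ for some $c$ and all $x\ne y$. The right side is strictly monotone in distance. For $x_1<x_2<x_3<x_4$, the pairings $\{12,34\}$ and $\{13,24\}$ therefore give different values of $\sum_ic_{x_i}$, a contradiction. Hence $\mathcal I(\mathcal C)>0$, and exact moments keep a positive share of the information whenever $\rho_N\gg N^{-2}$.

*Group membership with unequal propensities.* Let $w(x,y)=1\{x=y\}$ with at least three groups. Then
$$S=\frac1{e^{\beta_0}-1}\sum_x\frac{n^x}{\zeta_x}\in\mathcal C .$$
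If the $\zeta_x$ are not all equal, then $S\notin\mathcal B$. The ratio $J_N/I_N$ tends to zero for $\rho_N\ll N^{-3/2}$ and is bounded away from zero for $\rho_N\gg N^{-3/2}$.

*Group membership with equal propensities.* Now $S\in\mathcal B$, so $J_N/I_N\to0$ whenever the average degree vanishes. At a finite limiting average degree $\bar d$, the ratio tends to $1-\sigma^2/(e^{\sigma^2}-1)$. With three equal groups and $e^{\beta_0}=2$, we have $\sigma^2=8\bar d^{\,2}/9$:

| Average degree $\bar d$ | 0.5 | 1 | 2 |
|---|---|---|---|
| Limit of $J_N/I_N$ | 0.11 | 0.38 | 0.90 |

## 6 Conclusion

In the finite-type designs studied here, larger configurations can move the range of exact differencing from density $N^{-5/4}$ to $N^{-2}$. At bounded average degree, however, no choice of configuration recovers the information lost in the sign-reversal direction.

The moments we construct use many auxiliary nodes. They establish what is attainable and are not a computational substitute for the pentad. We do not determine the smallest exact moment with a matching term, or the information limits for continuous covariates.

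# Appendices

## A Construction and Properties of the Moments

For a node set $W$, write $\vartheta^W=\prod_{u\in W}\vartheta_u$. For a graph $A$, write $\tau_u(A)=\sum_{v:uv\in A}\tau_{uv}$.

The mean of a multilinear polynomial in $Y$ is obtained by substituting $\mu_{uv}=g_{uv}g_{vu}$ for $Y_{uv}$. If $A$ has degree vector $\mathbf d$, then
$$\mu^A=\vartheta^{\mathbf d}h_A,\qquad h_A=\prod_u\prod_{v:uv\in A}(1+\tau_{uv}\vartheta_u)^{-1}=1-\sum_u\tau_u(A)\vartheta_u+O(|\vartheta|^2).\tag{A.1}$$

### A.1 Proof of Proposition 3.1

The mean of an exact moment is a rational function of $\vartheta$ that vanishes on an open set. It therefore vanishes wherever (2.1) is defined.

Let $\Lambda$ be the likelihood ratio of $\vartheta$ to the truth. Exact moments are orthogonal to $\Lambda-1$ and, by differentiation, to every fixed-effect score. Thus for every $a\in\mathbb R$,
$$\delta^\top J_N\delta\le\mathbb E\{\delta^\top U^*-a(\Lambda-1)\}^2 .$$
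Independence gives $\mathbb E(\Lambda-1)^2\le e^\Delta-1$. Minimizing over $a$ proves the bound. ∎

### A.2 Proof of Theorem 3.1

Let $R$ be a matching on nodes outside $W$. A polynomial is *auxiliary on $R$* if it is a linear combination of $Y^R$ and of monomials $Y^A$ such that
$$|A|>|R|,\qquad V(R)\subseteq V(A)\subseteq V(R)\cup W,\qquad A\text{ has no dyad inside }W .$$
Its *lead* is the coefficient of $Y^R$. A product of auxiliary polynomials on node-disjoint matchings is multilinear and auxiliary on their union, and the leads multiply.

Let $\mathcal R$ be the algebra generated by the functions $(\alpha+\alpha'\vartheta_u)/(1+\tau\vartheta_u)$, with $u\in W$ and $\alpha,\alpha',\tau\in\mathbb R$. Put $\mathbf z=(1,(\vartheta_u)_{u\in W})^\top$, and index its first coordinate by $0$.

**Lemma A.1.** For each $h\in\mathcal R$, there are a matching $R$, an auxiliary polynomial $D$ on $R$ with lead one, and a vector $\mathbf a$ of auxiliary polynomials on $R$ with lead $(h(0),\nabla h(0))$, such that
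$$\mathbf a(\mu)^\top\mathbf z=D(\mu)h(\vartheta).$$

*Proof.* Fix $u,v\in W$, possibly equal. Take new nodes $i,j$ and the dyads $ui,ij,jv$. Put
$$A=Y_{ui}(1+\tau_{ui}r),\qquad A'=Y_{vj}(1+\tau_{vj}r'),$$
$$Q(r,r')=Y_{ij}\{r+(\tau_{ij}-\tau_{iu})A\}\{r'+(\tau_{ji}-\tau_{jv})A'\}-AA'.$$

At $Y=\mu$ and $r=\vartheta_u$, we have $A=\vartheta_ug_{iu}$. Since $1/g_{ij}=1/g_{iu}+\tau_{ij}-\tau_{iu}$, the first brace equals $A/g_{ij}$. Likewise, at $r'=\vartheta_v$ the second equals $A'/g_{ji}$. Hence $Q(\vartheta_u,\vartheta_v)=0$ at $Y=\mu$.

Write $Q=q_{11}rr'+q_{10}r+q_{01}r'+q_{00}$. All four coefficients are auxiliary on $\{ij\}$. The lead of $q_{11}$ is one, and the other leads are zero.

Now fix $u$, and use a separate new pair for each $v\in W$. Let $\mathbf E$ be diagonal, with entry $1$ at $0$ and entry $q_{11}^{(v)}$ at $v$. Let $\mathbf C$ have row $\mathbf e_u^\top$ at $0$, and row $-(q_{00}^{(v)}\mathbf e_0+q_{10}^{(v)}\mathbf e_u+q_{01}^{(v)}\mathbf e_v)^\top$ at $v$. At $Y=\mu$,
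$$\mathbf C\mathbf z=\vartheta_u\mathbf E\mathbf z .$$
For the generator $h=(\alpha+\alpha'\vartheta_u)/(1+\tau\vartheta_u)$, set
$$D=\det(\mathbf E+\tau\mathbf C),\qquad\mathbf M=\operatorname{adj}(\mathbf E+\tau\mathbf C)(\alpha\mathbf E+\alpha'\mathbf C).$$
Then $\mathbf M\mathbf z=Dh\mathbf z$ at $Y=\mu$.

By Cramer's rule, $D$ and each entry of $\mathbf M$ are determinants whose row $0$ is constant and whose row $v$ is auxiliary on the $v$th pair. They are therefore auxiliary on the union of the pairs. Their leads are found by replacing $\mathbf E$ with the identity and $\mathbf C$ with $\mathbf e_0\mathbf e_u^\top$. Thus
$$\mathbf M(\mu)\mathbf z=D(\mu)h\mathbf z,\qquad\operatorname{lead}D=1,\qquad\operatorname{lead}\mathbf M=h(0)\mathbf I+\sum_u\partial_uh(0)\,\mathbf e_0\mathbf e_u^\top.\tag{A.2}$$

Suppose (A.2) holds for $h$ and $h'$ on disjoint new nodes. It then holds for $hh'$ with $(\mathbf M\mathbf M',DD')$, and for $h+h'$ with $(D'\mathbf M+D\mathbf M',DD')$. So (A.2) holds throughout $\mathcal R$. Take $\mathbf a^\top$ to be row $0$ of $\mathbf M$. ∎

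**Lemma A.2.** Let $W$ and $k$ be as in Theorem 3.1. Let $\mathbf d$ have positive integer entries summing to $2k$, and let $h\in\mathcal R$ be $O(|\vartheta|^2)$. There are graphs $A_j$ on $W$ with degree vector $\mathbf d$, and auxiliary polynomials $D,N_j$ on a common matching with leads $1$ and $0$ respectively, such that
$$D(\mu)\,\vartheta^{\mathbf d}h=\sum_jN_j(\mu)\,\mu^{A_j}.$$

*Proof.* We first show that the vectors $(1,\nabla h_A(0))$, over graphs $A$ with degree vector $\mathbf d$, span $\mathbb R^{|W|+1}$. Otherwise, by (A.1), $\sum_uc_u\tau_u(A)$ is constant in $A$ for some $c\neq0$.

Given four distinct nodes, there are two such graphs that differ only by exchanging $\{uv,u'v'\}$ for $\{uu',vv'\}$. This is clear when $|W|$ is even. When $|W|$ is odd, join the node of degree two to a leaf outside the four nodes, and choose perfect matchings of $W$ without that leaf. Hence (3.1) holds, contradicting rigidity.

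Choose $A_0,\ldots,A_{|W|}$ whose vectors form a basis. Apply Lemma A.1 on disjoint new nodes to each $h_{A_j}$, obtaining $(D_j,\mathbf a_j)$, and to $h$, obtaining $(D_*,\mathbf a_*)$. With an indeterminate $\Xi$, form the square matrix with rows
$$(D_*\Xi,\ \mathbf a_*^\top),\qquad(D_jY^{A_j},\ \mathbf a_j^\top)\quad(0\le j\le|W|).$$
At $Y=\mu$ and $\Xi=\vartheta^{\mathbf d}h$, it annihilates $(1,-\vartheta^{\mathbf d}\mathbf z^\top)^\top$, so its determinant vanishes there.

Expanding along the first column writes the determinant as $D\Xi-\sum_jN_jY^{A_j}$, with $D$ and $N_j$ auxiliary. The lead of $D$ is nonzero by the choice of basis. The lead of each $N_j$ is zero, because its cofactor contains the row $\mathbf a_*^\top$, whose lead is zero. Divide by the lead of $D$. ∎

*Proof of Theorem 3.1.* Assume (a). By (A.1), $\phi(\mu)=\vartheta^Wh$ with $h\in\mathcal R$.

If $|W|$ is even, then $h=O(|\vartheta|^2)$. If $|W|$ is odd, then $h=O(|\vartheta|^3)$. In the odd case, set the variables to zero one at a time and telescope. This gives $h=\sum_u\vartheta_uh_u$, with $h_u\in\mathcal R$ and $h_u=O(|\vartheta|^2)$.

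In both cases, $\phi(\mu)$ is a finite sum of terms, indexed by $i$, to which Lemma A.2 applies. Apply it on disjoint new nodes and put
$$\psi=\phi\prod_iD_i-\sum_i\Big(\sum_jN_{ij}Y^{A_{ij}}\Big)\prod_{i'\ne i}D_{i'} .$$
Each product uses dyads inside $W$ in only one factor, so $\psi$ is multilinear. It satisfies $\psi(\mu)=0$ and has the form in (b).

Conversely, (b) gives $\mu^R\phi(\mu)=O(|\vartheta|^{2|R|+2k+2})$. The Taylor series of $\mu^R$ begins with $\vartheta^{V(R)}$, which has degree $2|R|$. Comparing lowest-degree terms gives (a). ∎

**Lemma A.3.** Under Assumption 2.2, a set with at least three nodes of each type is rigid.

*Proof.* For each $x$, the function $\tau_{x\cdot}$ is nonconstant, since otherwise $n^x\in\mathcal A$. Let $u,u'$ have type $x$, and choose two other nodes $v,v'$ with $\tau_{uv}\ne\tau_{uv'}$. Condition (3.1) gives $f_{uv}+f_{u'v'}=f_{uv'}+f_{u'v}$, that is, $(c_u-c_{u'})(\tau_{uv}-\tau_{uv'})=0$. So $c$ depends only on type.

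Condition (3.1) now gives $2f_{xy}=f_{xx}+f_{yy}$. Thus $f\in\mathcal A$, and Assumption 2.2 forces $c=0$. ∎

## B Upper Bounds in Theorem 4.1

For a symmetric function $f$ of types, let
$$Z(f)=H^{-1}\sum_{u<v}f_{x_ux_v}(L_{uv}-P_{uv}).$$
These variables are bounded in every $L^p$, and $\mathbb E[Z(f)Z(f')]\to\langle f,f'\rangle$.

The derivatives of $\log P_{uv}$ in $\beta$ and $\Gamma_u$ are $S_{x_ux_v}+O(\epsilon)$ and $1+O(\epsilon)$. By symmetry, the projection of $U$ on the fixed-effect scores can be taken to have coefficients that depend only on type. Therefore, in $L^2$,
$$\delta^\top U/H=Z(f)+o(1),\qquad\delta^\top U^*/H=Z(f^\perp)+o(1).\tag{B.1}$$
This gives the limit of $I_N$. Since $J_N\preceq I_N$, it also gives the upper bound in (v).

### B.1 Regimes (iii) and (iv)

Write $s_{xy}=s^\perp_{xy}+b_x+b_y$. Assumption 2.2 implies $s^\perp\ne0$. Take $\vartheta_u=-\theta_u(1-2\epsilon b_{x_u})$. By (2.1),
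$$P_{uv}(\vartheta)/P_{uv}=1+2\epsilon s^\perp_{x_ux_v}+O(\epsilon^2).$$
Consequently,
$$\Delta=4\lambda_N^2\{\|s^\perp\|^2+o(1)\},\qquad\mathbb E_\vartheta[\delta^\top U^*]=2H\lambda_N\{\langle f,s^\perp\rangle+o(1)\}.$$
Since $\langle f,s^\perp\rangle^2/\|s^\perp\|^2=\mathcal I(\mathcal A)-\mathcal I(\mathcal B)$, Proposition 3.1 gives both upper bounds.

### B.2 Regimes (i) and (ii)

Let $\kappa_N\to\kappa\in[0,\infty)$. Then $\epsilon=O(H^{-3})$ and $\lambda_N\to0$. For $\kappa=0$, expression (4.1) equals $\mathcal I(\mathcal C)$, so we treat the two regimes together.

Let $\mathbf d$ be the degree vector of the network, and let $K_x(\mathbf d)=\sum_{u:x_u=x}\binom{d_u}2$ count the two-stars with center of type $x$. Write $\mathbf K_N=\mathbf K(\mathbf d)$.

*Step 1: functions orthogonal to all exact moments.* Let $\mathbb Q$ be the product law with odds $t_{uv}t_{vu}\theta_u\theta_v$, and let $\Lambda$ be its likelihood ratio to the truth. Its link probabilities are $P_{uv}(1+O(\epsilon))$. Hence $\mathbb E\Lambda^j=\exp O(\lambda_N^2)$ for $j\le4$, and $\Lambda\to1$ in $L^4$.

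At $\vartheta_u=\theta_ur_u$, the odds in (2.1) equal
$$\frac{t_{uv}t_{vu}\theta_u\theta_vr_ur_v}{(1+\tau_{uv}\theta_ur_u)(1+\tau_{vu}\theta_vr_v)-t_{uv}t_{vu}\theta_u\theta_vr_ur_v}.$$
Let $\sum_{\mathbf k}b_{\mathbf k}r^{\mathbf k}$ be the product of the reciprocals of these denominators over the realized links. Then $b_{\mathbf 0}=1$ and $b_{\mathbf e_u}=-\theta_u\tau_u(L)$.

Let $|L|$ be the number of links. The sum of $|b_{\mathbf k}|$ over $|\mathbf k|=j$ is at most the coefficient of $r^j$ in $(1-C\epsilon r)^{-|L|}$. Taylor's formula gives, for fixed $j\ge1$,
$$\sum_{|\mathbf k|\ge j}|b_{\mathbf k}|\le C'(\epsilon|L|)^je^{C'\epsilon|L|}.\tag{B.2}$$
The $L^4$ norm of the right side is $O((\epsilon H^2)^j)$, because $|L|$ is a sum of independent indicators with mean $O(H^2)$.

An exact moment $\Psi$ satisfies $\mathbb E_{\mathbb Q}[\Psi\sum_{\mathbf k}b_{\mathbf k}r^{\mathbf d+\mathbf k}]=0$ on $(0,1)^N$. Every coefficient of this absolutely convergent series is therefore zero. So for every bounded function $\chi$,
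$$\Lambda\sum_{\mathbf k}b_{\mathbf k}\,\chi(\mathbf d+\mathbf k)\quad\text{is orthogonal to all exact moments.}\tag{B.3}$$

*Step 2: choice of $\chi$.* Fix a bounded $\varphi$, and decompose
$$f-\sum_x\varphi(\mathbf k+\mathbf e_x)n^x=a(\mathbf k)+g(\mathbf k),\qquad a(\mathbf k)\in\mathcal A,\quad g(\mathbf k)\perp\mathcal A.$$
For $a\in\mathcal A$, the variable $Z(a)$ is an affine function of $\mathbf d$. Also,
$$H^{-1}\sum_{u:x_u=x}\zeta_x\tau_u(L)=Z(n^x)+\gamma_x$$
for constants $\gamma_x=O(H)$. With $[\cdot]_H$ denoting truncation to $[-H,H]$, define
$$\chi(\mathbf d)=\begin{cases}[Z(a(\mathbf K(\mathbf d)))]_H-\sum_x\varphi(\mathbf K(\mathbf d)+\mathbf e_x)\gamma_x,&|\mathbf d|\text{ even},\\[2pt]-\varphi(\mathbf K(\mathbf d))/(\epsilon H),&|\mathbf d|\text{ odd}.\end{cases}$$

The realized degree sum is even. If $d_u=1$, then $\mathbf K(\mathbf d+\mathbf e_u)=\mathbf K_N+\mathbf e_{x_u}$. Nodes with $d_u\ge2$ have total degree at most $2|\mathbf K_N|$, which is bounded in $L^4$ by Step 3. By (B.2), the terms with $|\mathbf k|\ge2$ contribute $O(\epsilon^2H^5)=o(1)$ in $L^4$. Thus, in $L^4$,
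$$\sum_{\mathbf k}b_{\mathbf k}\chi(\mathbf d+\mathbf k)=Z(a(\mathbf K_N))+\sum_x\varphi(\mathbf K_N+\mathbf e_x)Z(n^x)+o(1).$$
Subtracting the function in (B.3) from $\delta^\top U/H$ and using (B.1), we obtain
$$H^{-2}\delta^\top J_N\delta\le\mathbb E\,Z(g(\mathbf K_N))^2+o(1).\tag{B.4}$$

*Step 3: the limit.* The falling factorial $(\mathbf K_N)_\alpha$ counts ordered tuples of distinct two-stars with given center types. Node-disjoint tuples contribute $\nu^\alpha+o(1)$ to its mean.

In any other tuple, some component of the union is a triangle or has $v\ge4$ nodes. Such components have expected counts $O(\lambda_N^3)$ and $O(\kappa_N\lambda_N^{v-3})$, while single two-stars have expected count $O(1)$. These tuples contribute $o(1)$, so $\mathbb E(\mathbf K_N)_\alpha\to\nu^\alpha$.

Conditional on the presence of a bounded number of given links, the second moment of $Z(f')$ is $\|f'\|^2+o(1)$, uniformly. Hence
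$$\mathbb E[(\mathbf K_N)_\alpha Z(f')^2]\to\nu^\alpha\|f'\|^2 .$$
By the method of moments, $\mathbf K_N$ converges in total variation to $\mathbf K$ under the law tilted by $Z(f')^2$, for each $f'\ne0$. Polarization shows that the right side of (B.4) tends to $\mathbb E\|g(\mathbf K)\|^2$. Taking the infimum over $\varphi$ gives (4.1). ∎

## C Attainment of the Bounds in Theorem 4.1

### C.1 Setup and auxiliary lemmas

A *kernel* is a multilinear polynomial in the links of a fixed typed node set. Its average $\bar\psi$ is taken over all type-preserving injections into $[N]$. Averages of exact kernels are exact moments.

Products of kernels are always formed on disjoint node sets. The product of an exact kernel with any kernel is then exact. The operator $\operatorname{Sym}$ averages over type-preserving permutations of a kernel's nodes.

Put $\omega_e=L_e/P_e-1$. For a graph $A$, let $v(A)=|V(A)|$ and $r(A)=2|A|-v(A)$. Note that $r(A)\le r(B)$ whenever $A\subseteq B$. Define the *size* of $\psi=\sum_Aa_A\omega^A$ by
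$$|\psi|=\sum_A|a_A|\,H^{-v(A)/2}\epsilon^{-r(A)/2}.$$
Distinct products of the $\omega_e$ are orthogonal, so $\mathbb E(\overline{\omega^A})^2=O(N^{-v(A)}\epsilon^{-2|A|})$. It follows that
$$\|\bar\psi\|_2\le C|\psi|,\qquad|\psi\psi'|=|\psi|\,|\psi'|,\qquad|\operatorname{Sym}\psi|\le|\psi|.\tag{C.1}$$
Order symbols for kernels refer to size. Symmetrizing a factor does not change the average of a product, so we omit $\operatorname{Sym}$ from asymptotic expressions.

For a kernel $\phi$ on $W$, let $\phi^\circ=(\phi-\mathbb E\phi)/\theta^W$.

**Lemma C.1.** If a fixed kernel $\phi$ satisfies Theorem 3.1(a), there is an exact kernel equal to $\phi^\circ+o(|\phi^\circ|+\epsilon/H)$.

*Proof.* Take $\psi$ from Theorem 3.1(b), on $V=W\cup V(R)$. Since $\mathbb E\psi=0$, we may center each of its terms.

A correction monomial has $r(B)\ge2$, and $Y^B/\theta^V=O(\epsilon^{r(B)})\sum_{A\subseteq B}\omega^A$. The terms with $|A|=1$ have size $O(\epsilon^2/H)$. Those with $|A|\ge2$ have $v(A)\ge3$, and hence size $O(\epsilon^{r(B)/2}H^{-3/2})$. Both are $o(\epsilon/H)$.

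For the leading term, $Y^R/\theta^{V(R)}$ has mean $1+O(\epsilon)$ and centered part $O(1/H)$. By (a), $\mathbb E\phi/\theta^W=O(\epsilon^2)$. The centered product is therefore $\phi^\circ+o(|\phi^\circ|)+O(\epsilon^2/H)$. ∎

We use two families of kernels.

*Matching kernels.* Let $W_0$ have four nodes of each type, and let $M_0$ match them within types. For $x<y$, obtain $M_{xy}$ from $M_0$ by replacing one $xx$ pair and one $yy$ pair with two $xy$ pairs. For $\ell\perp\mathcal A$, put
$$T_\ell=\operatorname{Sym}\sum_{x<y}\tfrac12m_{xy}\ell_{xy}(Y^{M_{xy}}-Y^{M_0})=:\sum_Mc_MY^M .$$
Then $\sum_Mc_M=0$. For every symmetric function $f'$ of types,
$$\sum_Mc_M\sum_{e\in M}f'_e=\sum_{x<y}m_{xy}\ell_{xy}\big(f'_{xy}-\tfrac12f'_{xx}-\tfrac12f'_{yy}\big)=\langle\ell,f'\rangle.\tag{C.2}$$

Let $\bar\vartheta_x$ be the average of $\vartheta_u$ over the nodes of type $x$ in $W_0$. By (A.1), (C.2), and symmetry,
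$$\mathbb E_\vartheta T_\ell=-\vartheta^{W_0}\Big\{\sum_x\langle\ell,n^x\rangle\,\bar\vartheta_x/\zeta_x+O(|\vartheta|^2)\Big\}.\tag{C.3}$$

Set $z_\ell=H\sum_Mc_M\sum_{e\in M}\omega_e$. Applying (C.2) to the averages of $\omega_e$ within pairs of types gives $\bar z_\ell=Z(\ell)+o(1)$ in $L^2$. Expanding $Y^M=\mu^M\prod_{e\in M}(1+\omega_e)$ gives
$$HT_\ell^\circ=z_\ell+o(1),\qquad H\,\mathbb ET_\ell/\theta^{W_0}=-\lambda_N\{\langle\ell,s\rangle+O(\epsilon)\}.\tag{C.4}$$

*Two-star kernels.* Let $W_1$ be a copy of $W_0$ with one extra node. Let $B_{xyy'}$ consist of a two-star in $W_1$, with center of type $x$ and leaves of types $y,y'$, and a perfect matching of the other nodes. Put
$$q_{xy}=\frac{\pi_yp_{xy}}{\sum_{y'}\pi_{y'}p_{xy'}},\qquad G_x=\zeta_x^{-1}\sum_{y,y'}q_{xy}q_{xy'}Y^{B_{xyy'}} .$$
Let $\eta_x=\sum_{y,y'}q_{xy}q_{xy'}\omega_e\omega_{e'}$, where $e,e'$ are the dyads of the two-star in $B_{xyy'}$, and let $\xi_x=1+\eta_x$. Then $\eta_x=O(\kappa_N^{-1/2})$. If $\kappa_N$ is bounded away from zero,
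$$G_x/\theta^{W_1}=\epsilon\{\xi_x+o(1)\},\qquad G_x^\circ=O(\epsilon/H+\epsilon^{1/2}H^{-3/2})=o(1/H).\tag{C.5}$$

By Assumption 2.2, there are $\ell^x\perp\mathcal A$ with $\langle\ell^x,n^y\rangle=1\{x=y\}$. Put $\hat s=s^\perp/\|s^\perp\|$, $z=z_{\hat s}$, and $\sigma_N=2\lambda_N\|s^\perp\|$.

**Lemma C.2.** There are exact kernels of each of the following forms:

(a) $z_\ell+o(1)$, for every $\ell\perp\mathcal C$;

(b) $\xi_xz_{\ell^y}-\xi_yz_{\ell^x}+o(1)$, for $x\neq y$, if $\kappa_N$ is bounded away from zero;

(c) $z^2-\sigma_Nz+o(1+\lambda_N)$.

*Proof.* All node sets below are rigid by Lemma A.3.

For (a), equation (C.3) shows that $T_\ell$ satisfies Theorem 3.1(a). Apply Lemma C.1, multiply by $H$, and use (C.4).

For (b), take $\phi=\operatorname{Sym}(G_xT_{\ell^y}-G_yT_{\ell^x})$ on $W=W_1\sqcup W_0$, where $|W|=2k-1$. After symmetrization, the mean of each product is
$$-\vartheta^W\{\bar\vartheta_x\bar\vartheta_y/(\zeta_x\zeta_y)+O(|\vartheta|^3)\},$$
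with the averages now taken over $W$. The leading terms cancel, so Theorem 3.1(a) holds. By (C.4) and (C.5),
$$\phi^\circ=(\epsilon/H)\{\xi_xz_{\ell^y}-\xi_yz_{\ell^x}+o(1)\}.$$
Apply Lemma C.1 and multiply by $H/\epsilon$.

For (c), take $\phi=T_{\hat s}T_{\hat s}$ on two copies of $W_0$. It satisfies Theorem 3.1(a) by (C.3). By (C.4), $H^2\phi^\circ=z^2-\sigma_Nz+o(1+\lambda_N)$. Apply Lemma C.1 and multiply by $H^2$. ∎

**Lemma C.3.** The averages $\overline{\eta^\alpha z_\ell^{\,j}}$ are orthogonal for distinct $(\alpha,j)$, and
$$\mathbb E\big[\overline{\eta^\alpha z_\ell^{\,j}}\cdot\overline{\eta^\alpha z_{\ell'}^{\,j}}\big]\to\alpha!\,\nu^{-\alpha}\,j!\,\langle\ell,\ell'\rangle^j .$$
Here $\alpha$ is arbitrary in regime (ii) and is zero in the other regimes.

*Proof.* The average is a combination of terms $\omega^A$ in which $A$ consists of $j$ isolated dyads and $\alpha_x$ isolated two-stars with center of type $x$. This proves orthogonality.

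In regime (ii), the coefficient of a two-star $\{e,e'\}$ with center of type $x$ in $\bar\eta_x$ is $(1+o(1))P_eP_{e'}/\nu_x$. Hence $\mathbb E\bar\eta_x^2\to1/\nu_x$. Also $\mathbb E[\bar z_\ell\bar z_{\ell'}]\to\langle\ell,\ell'\rangle$.

Counting injections shows that the coefficient of $\omega^A$ in the average of the product is $\alpha!\,j!\,(1+O(1/N))$ times the product of the coefficients of its components. Sum over ordered choices of components and divide by $\alpha!\,j!$. A component on $v$ nodes contributes a factor $O(N^{-v})$ to the covariance, so the requirement that components be node-disjoint changes the sum by $O(1/N)$. The formula follows. ∎

### C.2 Proof of the lower bounds

Suppose $\Psi$ is bounded in $L^2$ and within $o(1)$ of an exact moment. Then (B.1) gives
$$H^{-2}\delta^\top J_N\delta\ge2\,\mathbb E[\Psi Z(f)]-\mathbb E\Psi^2-o(1).\tag{C.6}$$

*Regimes (i), (iii), and (v).* By Lemma C.2(a), we may take $\Psi=Z(\ell)$ for any $\ell\perp\mathcal C$.

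If $\kappa_N\to\infty$, then $\xi_x=1+o(1)$, and part (b) adds the directions $\ell^y-\ell^x$. Together with $\mathcal C^\perp$, these span $\mathcal B^\perp$.

If $\lambda_N\to\infty$, dividing part (c) by $-\sigma_N$ adds $\hat s$, so all of $\mathcal A^\perp$ is available.

In (C.6), take $\ell$ to be the residual of $f$ from $\mathcal C$, $\mathcal B$, or $\mathcal A$, respectively.

*Regime (iv).* Put $Z_j=\overline{z^j}$. Multiplying part (c) by powers of $z$ shows that each $Z_j-\sigma^{j-1}Z_1$ is within $o(1)$ of an exact moment. Fix $m$ and let $E_m=\sum_{j=1}^m\sigma^{2j}/j!$. The same then holds for
$$\Psi_m=-\frac\sigma{E_m}\sum_{j=1}^m\frac{\sigma^j}{j!}(Z_j-\sigma^{j-1}Z_1)=Z_1-\frac\sigma{E_m}\sum_{j=1}^m\frac{\sigma^j}{j!}Z_j .$$
By Lemma C.3, both $\mathbb E[\Psi_mZ_1]$ and $\mathbb E\Psi_m^2$ tend to $1-\sigma^2/E_m$.

Let $\ell$ be the residual of $f$ from $\mathcal B$. With $\Psi=Z(\ell)+\langle f,\hat s\rangle\Psi_m$, the right side of (C.6) tends to
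$$\mathcal I(\mathcal B)+\langle f,\hat s\rangle^2(1-\sigma^2/E_m).$$
Letting $m\to\infty$ gives (iv).

*Regime (ii).* Let $\mathcal H$ be the Hilbert space of square-integrable maps from the Poisson vector $\mathbf K$ to symmetric functions of types. Put $\Phi_\alpha=\nu^{-\alpha}(\mathbf K)_\alpha$. Then
$$\mathbb E[\Phi_\alpha\chi(\mathbf K)]=\mathbb E\chi(\mathbf K+\alpha),\qquad\mathbb E[\Phi_\alpha\Phi_{\alpha'}]=\sum_\gamma\binom\alpha\gamma\binom{\alpha'}\gamma\gamma!\,\nu^{-\gamma}.$$
Expand $\xi^\alpha=(1+\eta)^\alpha$ and use Lemma C.3. The correspondence $\overline{\xi^\alpha z_\ell}\leftrightarrow\Phi_\alpha\ell$, $Z(f)\leftrightarrow f$ then preserves inner products in the limit.

Multiply parts (a) and (b) of Lemma C.2 by $\xi^\alpha$. By (C.6), the lower limit of $H^{-2}\delta^\top J_N\delta$ is at least $\operatorname{dist}(f,\mathcal M^\perp)^2$, where $\mathcal M\subset\mathcal H$ is spanned by
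$$\Phi_\alpha\ell\quad(\ell\perp\mathcal C),\qquad\Phi_{\alpha+\mathbf e_x}\ell^y-\Phi_{\alpha+\mathbf e_y}\ell^x .$$

Let $g\in\mathcal M^\perp$. We use the following fact: if $\mathbb E[\chi(\mathbf K)r^{\mathbf K}]$ converges absolutely for all $r$ and $\mathbb E[\Phi_\alpha\chi(\mathbf K)]=0$ for all $\alpha$, then $\chi=0$. Indeed, this entire function has all its derivatives equal to zero at $r=\mathbf 1$. By Cauchy–Schwarz, the convergence condition holds for square-integrable functions and their shifts.

Orthogonality to the first family gives $g(\mathbf k)\in\mathcal C$ for all $\mathbf k$. Write $g(\mathbf k)=a(\mathbf k)+\sum_x\varphi_x(\mathbf k)n^x$ with $a(\mathbf k)\in\mathcal A$. Orthogonality to the second family gives
$$\varphi_y(\mathbf k+\mathbf e_x)=\varphi_x(\mathbf k+\mathbf e_y).$$
So $\varphi(\mathbf k):=\varphi_x(\mathbf k-\mathbf e_x)$ does not depend on the choice of $x$ with $k_x\ge1$, and $\varphi_x(\mathbf k)=\varphi(\mathbf k+\mathbf e_x)$.

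Truncating $\varphi$ to $|\mathbf k|\le m$ and letting $m\to\infty$ shows that $\mathbb E\|f-g(\mathbf K)\|^2$ is at least (4.1). This completes the proof of Theorem 4.1. ∎

## D Proof of Theorem 4.2

Let $\tilde m(\beta)$ be the weights $m_{xy}$ computed from $\tilde\pi$ at $\beta$. Under these weights, let $\ell(\beta)$ be the vector of residuals of $S$ from $\mathcal C(\beta)$. It is smooth near $\beta_0$ by Assumption 2.2. Its Gram matrix $\tilde\Omega$ at $\beta_0$ is nonsingular, because nonsingularity does not depend on the weights.

Build $T_{\ell(\beta)}=\sum_Mc_M(\beta)Y^M$ with the weights $\tilde m(\beta)$. Identities (C.2) and (C.3) hold for any positive weights, so Theorem 3.1 gives exact kernels $\psi(\beta)$.

In Lemmas A.1 and A.2, use the same sums, products, and basis for all $\beta$ near $\beta_0$. The only division is by a lead that is nonzero at $\beta_0$. The kernels therefore live on one node set $V$ and have smooth coefficients.

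Let $\Theta_x=\sum_{u:x_u=x}\theta_u$. For a graph $B$ with $V(B)=V$, define
$$C_B=\frac{\sum_\iota Y^{\iota(B)}}{\prod_{u\in V}\Theta_{x_u}},$$
where $\iota$ ranges over type-preserving injections and $Y$ is evaluated at $\beta_0$. With the same normalization, the sample moment is $h_N(\beta)=\sum_Ba_B(\beta)C_B$ for smooth $a_B$. The only matchings that occur are $B=M\cup R$, for which
$$a_B(\beta)=c_M(\beta)\exp\Big\{(\beta_0-\beta)^\top\sum_{e\in B}S_e\Big\}.$$

Expand $C_B$ in products of $Y_e-\mu_e$ over subsets $A\subseteq B$. Every node outside $V(A)$ is covered by $B\setminus A$. Summing over the images of these nodes therefore leaves a coefficient $O(H^{-v(A)})$. Since $\theta_u\le1$, the variance of the term indexed by $A$ is at most
$$CH^{-2v(A)}\Big(\sum_u\theta_u\Big)^{v(A)}=CH^{-v(A)}.$$
Thus the terms with $|A|\ge2$ are $o_p(1/H)$.

Now take $|A|\le1$. If $B$ is not a matching, the coefficient has an extra factor $O(\max_u\theta_u)=o(1)$. If $B$ is a matching, it equals $(1+o(1))/\prod_{u\in V(A)}\Theta_{x_u}$, uniformly. Consequently,
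$$\mathbb EC_B\to1\{B\text{ is a matching}\},\qquad C_B-\mathbb EC_B=1\{B\text{ is a matching}\}\sum_{e\in B}\hat\omega_e+o_p(1/H).$$
Here $\hat\omega_{xy}=(H^2m_{xy})^{-1}\sum(L_{uv}-P_{uv})$, with the sum over dyads of types $\{x,y\}$.

Exactness gives $\mathbb Eh_N(\beta_0)=0$. The dyads of $R$ drop out because $\sum_Mc_M=0$. By (C.2),
$$Hh_N(\beta_0)=Z(\ell\tilde m/m)+o_p(1),$$
where the product and quotient are entrywise. The summands of $Z$ are independent and $O(1/H)$. By Lindeberg's theorem, the right side converges to $N(0,\Sigma)$, where $\Sigma$ is the Gram matrix of $\ell\tilde m/m$.

Finally, $h_N$ and its derivative converge in probability, uniformly near $\beta_0$, to $h(\beta)=\sum_Ma_{M\cup R}(\beta)$ and its derivative. Since $\sum_Mc_M(\beta)=0$ identically, (C.2) gives $h(\beta_0)=0$ and $\partial h(\beta_0)/\partial\beta^\top=-\tilde\Omega$.

With probability tending to one, the map $\beta\mapsto\beta+\tilde\Omega^{-1}h_N(\beta)$ is therefore a contraction of a small fixed ball around $\beta_0$ into itself. Its fixed point is the unique root in that ball, and it is consistent. A mean-value expansion gives the normal limit with $\mathbf V=\tilde\Omega^{-1}\Sigma\tilde\Omega^{-1}$. If $\tilde\pi=\pi$, then $\tilde\Omega=\Sigma=\Omega$. ∎
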